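\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\FF}{\mathbf{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Phase Retrieval of Square-Integrable Images from Morlet Wavelet Magnitudes at a Single Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study phase retrieval for the two-dimensional Morlet wavelet with isotropic Gaussian envelope. The magnitudes are given at all positions, at one scale, and for finitely many pairwise non-parallel wave vectors. We prove that they determine every real image in \(L^2(\R^2)\) up to sign if and only if there are at least three wave vectors. When each wave vector is used together with its opposite, they determine every complex image in \(L^2(\R^2)\) up to a global phase if and only if the wave vectors generate a dense subgroup of the plane. For \(2n\) equally spaced directions this means \(n\ge4\). No bandlimit, support condition, genericity assumption or auxiliary filter is needed. For real signals, three coplanar orientations suffice in every dimension \(d\ge2\).
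\end{abstract}

\end{frontmatter}

\section{Introduction}

The Morlet wavelet goes back to the beginnings of wavelet analysis \cite{GM}. Its two-dimensional version is a standard detector of oriented structure in images \cite{AMVA}. In many applications only the magnitudes of the coefficients are kept. They form the first layer of the scattering networks of Bruna and Mallat \cite{BM}, and they model the complex cells of the visual cortex \cite{WMW}. The phase retrieval problem asks whether these magnitudes lose anything besides a constant phase factor.

In 2004, Wundrich, von der Malsburg and W\"urtz showed that Gabor wavelet magnitudes determine almost all bandlimited images of zero mean up to sign \cite{WMW}. In 2015, Mallat and Waldspurger proved uniqueness for analytic signals on the line and Cauchy wavelets \cite{MW}. Sign retrieval from infinitely many scales is known for certain frames of bandlimited real filters \cite{ADGT}, for bandlimited signals \cite{ABW1}, and for certain real multi-wavelet frames \cite{ABW2}. Jaming and Rathmair designed \(2d+1\) Gaussian-type masks that do phase retrieval on \(L^2(\R^d)\) \cite{JR}. In 2026, F\"uhr proved that there exist wavelets whose full continuous transform does phase retrieval on \(L^2(\R^d)\) \cite{Fu}.

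Our starting point is the work of Liu, Ning, Wu and Zhang \cite{LNWZ}. They recover bandlimited signals on the line from a Morlet wavelet and a companion wavelet with the same Gaussian envelope, by a reduction to a theorem of Wellershoff \cite{We}. They ask whether Morlet magnitudes alone can do phase retrieval. In the plane, the rotations of a Morlet wavelet all have the same envelope, so they are natural candidates for companions of one another. We show that this answers the planar form of the question, without any bandlimit.

The Morlet wavelet with wave vector \(k\in\R^d\setminus\{0\}\) and its transform are
\begin{gather*}
\psi_k(\xi)=\bigl(e^{ik\cdot\xi}-e^{-|k|^2/2}\bigr)e^{-|\xi|^2/2},\\
\W_kf(b,a)=a^{-d/2}\int_{\R^d}f(\xi)\overline{\psi_k\Bigl(\frac{\xi-b}{a}\Bigr)}\,d\xi,\qquad b\in\R^d,\ a>0.
\end{gather*}
Wave vectors of equal length give rotations of a single wavelet. Fix one scale \(a\) and pairwise non-parallel vectors \(k_1,\dots,k_n\in\R^2\setminus\{0\}\). Our main results are Theorems \ref{thm:real} and \ref{thm:complex}:
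\begin{itemize}
\item The functions \(|\W_{k_j}f(\cdot,a)|\) determine every real \(f\in L^2(\R^2)\) up to sign if and only if \(n\ge3\).
\item The functions \(|\W_{\pm k_j}f(\cdot,a)|\) determine every complex \(f\in L^2(\R^2)\) up to a global phase if and only if \(\Z k_1+\dots+\Z k_n\) is dense in \(\R^2\).
\end{itemize}

The proofs begin with a known principle: if two entire functions have equal moduli on two parallel lines, then their quotient is periodic; see \cite{MW,We,Li}. Without the admissibility correction \(e^{-|k|^2/2}\), all orientations would give periods of the same quotient, and the density criterion would follow as in Liehr's theorem on parallel lines \cite{Li}. With the correction, each orientation has its own periodic quotient. The main work is to show that these quotients coincide up to translation. We show that they must be close wherever the underlying entire functions grow quickly, and we turn this into a growth estimate that improves on iteration.

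Section 2 fixes notation and proves some lemmas from potential theory. Section 3 expresses the measurements as differences of an entire function. Section 4 contains the growth estimates. The main theorems are proved in Section 5, and Section 6 concludes.

\section{Preliminaries}

\subsection{Basic notation and definitions}

$\bullet$ We write \(f\sim g\) if \(f=cg\) for a constant \(c\) with \(|c|=1\).

$\bullet$ Points of \(\C^d\) are written \(z=x+iy\). The product \(z\cdot z'\) is bilinear, and \(\mathbf a\wedge\mathbf b=a_1b_2-a_2b_1\) on \(\C^2\). The ball \(|z|\le X\) in \(\C^2\) is \(B_X\), and the disc \(|\zeta|<\rho\) in \(\C\) is \(D_\rho\). Integrals and means are taken with respect to Lebesgue measure.

$\bullet$ For \(k\in\R^d\), the complex derivative in direction \(k\) is \(\partial_k\), and
\[
\Delta_kF(z)=F(z)-F(z-k).
\]

$\bullet$ The chordal metric on the Riemann sphere is
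\[
\chi\Bigl(\frac{a_2}{a_1},\frac{b_2}{b_1}\Bigr)=\frac{|\mathbf a\wedge\mathbf b|}{|\mathbf a||\mathbf b|}\le1.
\]

$\bullet$ For a meromorphic function \(R\) on \(\C^2\) we put \(\lambda_l(R)=|\partial_lR|^2/(1+|R|^2)^2\). If \(R=H_2/H_1\) with \(\mathbf H=(H_1,H_2)\) entire, then
\begin{equation}\label{eq:area}
\lambda_l(R)\le2\,\partial_l\bar\partial_l\log|\mathbf H|
\end{equation}
as measures, since the right side is positive and equality holds off the zeros of \(\mathbf H\). We call \(R\) \emph{doubly periodic} if it has two linearly independent periods in \(\R^2\).

$\bullet$ The letter \(C\) denotes a positive constant that may change from line to line.

\subsection{Auxiliary results}

We use the standard theory of subharmonic and plurisubharmonic functions \cite{Ra,Ho}. In particular, if \(v\) is plurisubharmonic and bounded above when \(x\) is bounded, then \(\sup_yv(x+iy)\) is convex in \(x\), by the three-lines theorem.

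The first lemma uses the sector argument familiar from Hardy's uncertainty principle.

\begin{lemma}\label{lem:PL}
Let \(v\) be subharmonic on \(\C\), let \(A,B,C_0\ge0\) and \(1\le\gamma\le9/5\). Suppose that, for all real \(t,y\),
\[
v(t+iy)\le c+C_0t^2,\qquad v(t)\le c+B|t|+A|t|^\gamma.
\]
Then \(v(\zeta)\le c+B|\re\zeta|+4A|\zeta|^\gamma\) on \(\C\).
\end{lemma}
\begin{proof}
By symmetry we consider the first quadrant. There the harmonic function \(h(\rho e^{i\theta})=\rho^\gamma\sin(\gamma(\pi/2-\theta))/\sin(\gamma\pi/2)\) lies between \(0\) and \(4\rho^\gamma\). For \(\epsilon>0\), the function \(v-c-Bt-Ah-C_0\epsilon ty\) is nonpositive on both sides of the sector \(0\le\epsilon y\le t\), and it grows at most quadratically. The opening is less than \(\pi/2\), so it is nonpositive in the sector by the Phragm\'en--Lindel\"of theorem. Let \(\epsilon\to0\).
\end{proof}

\begin{lemma}\label{lem:super}
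If \(q\ge0\) is superharmonic in \(D_{4\rho}\), then, with an absolute constant,
\[
\int_{-\rho}^{\rho}\sup_{|t|\le\rho}q(t+iy)\,dy\le C\rho\inf_{D_{2\rho}}q.
\]
The same holds with the real and imaginary directions exchanged.
\end{lemma}
\begin{proof}
Take \(\rho=1\). By the Riesz decomposition it suffices to treat positive harmonic functions and the Green function of \(D_4\) with a pole \(\eta\). Harnack's inequality covers the former, and also the latter when \(|\eta|\ge3\). When \(|\eta|<3\), the Green function on \(D_2\) lies between a positive absolute constant and \(C+\log^+(1/|y-\im\eta|)\).
\end{proof}

\begin{lemma}\label{lem:mean}
Let \(\mathbf H\) be a scalar or vector entire function on \(\C^2\) with \(\log|\mathbf H(z)|\le C_0(1+|z|^2)\) and \(\max_{B_1}\log|\mathbf H|\ge-C_0\). Then, for \(X\ge1\),
\[
\int_{B_X}\bigl|\log|\mathbf H|\bigr|\le CX^6,\qquad \int_{B_X}\partial_l\bar\partial_l\log|\mathbf H|\le CX^4,
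\]
where \(C\) depends only on \(C_0\) and \(l\).
\end{lemma}
\begin{proof}
For the first bound, use the upper estimate and the sub-mean inequality on a ball of radius \(2X\) centred at a maximum point in \(B_1\). For the second, integrate by parts against a cutoff supported in \(B_{2X}\) whose second derivatives are \(O(X^{-2})\).
\end{proof}

The next lemma is an inequality of Remez type. If two meromorphic functions cover little spherical area, their closeness spreads along complex lines.

\begin{lemma}\label{lem:remez}
Let \(R\ne S\) be meromorphic on \(\C^2\), let \(l\in\R^2\setminus\{0\}\) and \(r\ge2\), and put \(p=-\log\chi(R,S)\). For every Borel set \(E\), with \(E'=E+D_{4r+5}\,l\),
\[
\int_E\sup_{-r\le s\le r}p(z+sl)\le C\int_{E'}\Bigl(\min\{p(z),p(z+2l)\}+\lambda_l(R)+\lambda_l(S)\Bigr),
\]
where \(C\) depends only on \(r\).
\end{lemma}
\begin{proof}
The values of \(p\) on a proper analytic subset are irrelevant, since almost every segment \(z+[-r,r]l\) misses that subset. For almost every \(z\), the restrictions of \(R,S\) to \(z+\C l\) are distinct meromorphic functions. Write each as a quotient of entire functions without common zeros. The formula for \(\chi\) shows that the Laplacian of \(p_z(\zeta)=p(z+\zeta l)\) is at most
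\[
\mu(\zeta)=2\bigl(\lambda_l(R)+\lambda_l(S)\bigr)(z+\zeta l).
\]
Put \(\rho=r+1\), and let \(U\ge0\) be the Green potential in \(D_{4\rho}\) with Laplacian \(-\mu\). Then \(\int_{D_{4\rho}}U\le C\int_{D_{4\rho}}\mu\), and \(q=p_z+U\) is nonnegative and superharmonic. For \(\zeta\in D_1\),
\[
\inf_{D_{2\rho}}q\le\min\{p_z(\zeta),p_z(\zeta+2)\}+U(\zeta)+U(\zeta+2).
\]
Averaging this and applying Lemma \ref{lem:super} gives
\[
\int_{D_1}\sup_{-r\le s\le r}p_z(\zeta+s)\le C\int_{D_1}\min\{p_z(\zeta),p_z(\zeta+2)\}+C\int_{D_{4\rho}}\mu.
\]
Now integrate over \(z\in E+D_1l\) and use Fubini's theorem.
\end{proof}

Finally, an improved growth bound near the two coordinate axes yields an improved bound everywhere.

\begin{lemma}\label{lem:axes}
Let \(\omega(T)=AT^\epsilon\) with \(A\ge1\) and \(0<\epsilon\le1\). Let \(0\le\sigma<1\) and \(C_0\ge1\). Suppose that \(u\) is plurisubharmonic on \(\C^2\), that \(0\le u(x+iy)\le C_0|x|^2\), and that
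\begin{align}
u(x+iy)&\le C_0\rho\,\omega(\rho)(1+|y|/\rho)^\sigma&&(\rho\ge1,\ |x|\le\rho),\label{eq:hypa}\\
u(\zeta,w),\ u(w,\zeta)&\le C_0(1+|\zeta|)\,\omega(1+|\zeta|)^{4/5}&&(\zeta\in\C,\ |w|\le1).\label{eq:hypb}
\end{align}
Then \(\max_{B_T}u\le CT\omega(T)^{1-\delta}\) for \(T\ge1\). Here \(\delta\in(0,1)\) depends only on \(\sigma\), and \(C\) only on \(\sigma\) and \(C_0\).
\end{lemma}
\begin{proof}
Put \(N=2/(1-\sigma)\) and \(\delta=1/(8N+13)\). Fix \(T\ge1\) and set
\begin{gather*}
K=\omega(T)^\delta,\qquad \nu=\omega(T)/K,\qquad T_1=6C_0KT,\\
L=1+\log T_1,\qquad T_2=(KL)^NT_1,\qquad T_3=LT_2.
\end{gather*}
Since \(L\le CT_1^{\delta/2}\) and \(T^\epsilon\le\omega(T)\), we have \(L^\epsilon\le CK\). Hence \(\omega(T_3)\le C\omega(T)K^{2N+2}\). The choices of \(\delta\) and \(N\) therefore give
\begin{equation}\label{eq:choices}
\omega(T_3)^{4/5}\le C\nu,\qquad K^2T_1(T_3/T_1)^\sigma\le T_2.
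\end{equation}

Define
\[
m(t,w)=\sup_{y\in\R}\Bigl(u(t+iy,w)+\frac{\nu}{T_3}(t^2-y^2)\Bigr),\qquad m^*(t,s)=\sup_{|w|\le e^s}m(t,w).
\]
The function \(m\) is convex in \(t\). The function \(m^*\) is jointly convex, by the maximum principle in \(w\) and the plurisubharmonicity of \(u(\zeta,e^\eta)+\nu\re(\zeta^2)/T_3\).

For \(|w|\le1\), \eqref{eq:hypb} and \eqref{eq:choices} give \(u(T_3+iy,w)\le C\nu T_3(1+|y|/T_3)^{9/5}\). Thus \(m^*(T_3,0)\le C\nu T_3\). For \(|w|\le e^L=eT_1\), \eqref{eq:hypa} and \eqref{eq:choices} give
\[
u(iy,w)\le CK^2\nu T_1(1+|y|/T_1)^\sigma\le C\nu T_2(1+|y|/T_3).
\]
Thus \(m^*(0,L)\le C\nu T_2\). Since
\[
(T_2,L-1)=(1-1/L)(0,L)+(1/L)(T_3,0),
\]
we obtain \(m(T_2,w)\le C\nu T_2\) for \(|w|\le T_1\). If \(w\) is also purely imaginary, then \(m(0,w)=0\), so \(m(2T,w)\le C\nu T\) by convexity. Consequently
\begin{equation}\label{eq:corner}
u(x+iy)\le C\nu T+\nu|y|^2/T
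\end{equation}
for \(x=(2T,0)\) and \(|y|\le T_1\). For \(|y|\ge T_1\), \eqref{eq:hypa} gives \(u(x+iy)\le6C_0\omega(T)|y|\le\nu|y|^2/T\). So \eqref{eq:corner} holds for all \(y\).

The same argument applies at \((-2T,0)\) and \((0,\pm2T)\). The convex function \(\sup_y\bigl(u(x+iy)+\nu(|x|^2-|y|^2)/T\bigr)\) is thus at most \(C\nu T\) at these four points, and hence for \(|x|\le T\). This gives \(u\le C\nu T\) on \(B_T\).
\end{proof}

\section{Gaussian Difference Measurements}

After dilating the signals we may take \(a=1\), and we write \(\W_kf(b)=\W_kf(b,1)\). For \(f\in L^2(\R^d)\), define the entire function
\[
\mathcal Gf(z)=\int_{\R^d}f(\xi)\,e^{(z-i\xi)\cdot(z-i\xi)/2}\,d\xi,\qquad z\in\C^d.
\]
The following is a form of the Morlet--Gaussian representation in \cite{LNWZ}.

\begin{lemma}\label{lem:rep}
Let \(F=\mathcal Gf\). Then \(|F(x+iy)|\le C\|f\|_2e^{|x|^2/2}\), and \(F(x+iy)\to0\) as \(|y|\to\infty\) for fixed \(x\). Moreover,
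\begin{equation}\label{eq:rep}
\W_kf(b)=-e^{-|k|^2/2}\Delta_{-k}F(ib).
\end{equation}
If \(\Delta_kF=0\) for some \(k\ne0\), then \(f=0\).
\end{lemma}
\begin{proof}
We have \(F(x+iy)=e^{|x|^2/2}(f*\gamma_x)(y)\) with \(\gamma_x(\xi)=e^{ix\cdot\xi-|\xi|^2/2}\). This gives the first three assertions. The last follows from \eqref{eq:rep}, because \(\widehat{\psi_{-k}}\) vanishes only on a hyperplane.
\end{proof}

From now on we fix nonzero \(f,g\in L^2(\R^d)\) and put
\[
F=\mathcal Gf,\quad G=\mathcal Gg,\quad \FF=(F,G),\quad u=\log^+|\FF|,\quad R=\frac GF,\quad R_k=\frac{\Delta_kG}{\Delta_kF}.
\]
The function \(u\) is continuous and plurisubharmonic. Multiplying \(f\) and \(g\) by a common positive constant, we assume
\begin{equation}\label{eq:gauss}
0\le u(x+iy)\le|x|^2/2.
\end{equation}
Note that \(R_{-k}(z)=R_k(z+k)\). By Lemma \ref{lem:rep}, if \(R\) or some \(R_k\) equals a constant \(c\), then \(g=cf\).

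We call a vector \(k\ne0\) \emph{matched} if \(|\W_kf|=|\W_kg|\) and \(|\W_{-k}f|=|\W_{-k}g|\) on \(\R^d\).

\begin{lemma}\label{lem:period}
If \(k\) is matched, then \(R_k\) has period \(2k\). If \(f,g\) are real and \(|\W_kf|=|\W_kg|\), then \(k\) is matched and \(R_k(z)R_k(z+k)=1\).
\end{lemma}
\begin{proof}
Put \(R_k^\#(z)=\overline{R_k(-\bar z)}\). By \eqref{eq:rep}, both \(R_k(z)\) and \(R_k(z+k)\) have modulus one almost everywhere on \(i\R^d\). Analytic continuation gives
\[
R_k(z)R_k^\#(z)=1,\qquad R_k(z+k)R_k^\#(z-k)=1.
\]
Hence \(R_k(z+k)=R_k(z-k)\). For real \(f\) we have \(\W_{-k}f=\overline{\W_kf}\), and likewise for \(g\). In that case \(R_kR_{-k}=|R_k|^2=1\) on \(i\R^d\), and so \(R_kR_{-k}=1\) everywhere.
\end{proof}

We call \(k\) \emph{slow} if \(u(z+tk)\le C(1+|t|)\) for all \(|z|\le1\) and \(t\in\R\). By \eqref{eq:gauss} and Lemma \ref{lem:PL}, a slow vector satisfies
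\begin{equation}\label{eq:type}
|\FF(z+\zeta k)|\le Ce^{C|\re\zeta|},\qquad |z|\le1,\ \zeta\in\C.
\end{equation}
Slow vectors can be treated as in the bandlimited theory; compare \cite{We}.

\begin{lemma}\label{lem:slow}
If \(k\) is matched and slow, then \(\partial_kR=0\) and \(R_k=R_{-k}=R\).
\end{lemma}
\begin{proof}
Fix \(|z|<1\) with \(\Delta_kF(z)\ne0\). Put \(c=R_k(z)\) and \(H(\zeta)=(G-cF)(z+\zeta k)\). By Lemma \ref{lem:period}, \(H(\zeta)-H(\zeta-1)\) vanishes on \(2\Z\). By \eqref{eq:type}, its product with \(e^{-C\zeta}\) is bounded in the right half-plane. The positive even integers violate the Blaschke condition, so \(H\) has period one.

Hence \(H\) is bounded, and so constant. It tends to zero along the imaginary axis, so \(H=0\). Thus \(F\partial_kG=G\partial_kF\) on an open set, and therefore everywhere. It follows that \(\Delta_{\pm k}G=R\,\Delta_{\pm k}F\).
\end{proof}

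Different orientations interact through the following inequality. Put
\[
p_{k,l}=-\log\chi(R_k,R_l),\qquad q_k=-\log\chi(R_k,R),
\]
with the value \(+\infty\) where \(\Delta_k\FF\wedge\Delta_l\FF\), respectively \(\Delta_k\FF\wedge\FF\), vanishes.

\begin{lemma}\label{lem:step}
For all nonzero \(k,l\in\R^d\) and all \(z\in\C^d\),
\begin{align}
u(z)&\le\max\{u(z-k),u(z-l)\}+p_{k,l}(z)+\log4,\label{eq:step2}\\
u(z)&\le u(z-k)+q_k(z).\label{eq:step1}
\end{align}
\end{lemma}
\begin{proof}
Let \(\mathbf a,\mathbf b,\mathbf c\) be the values of \(\FF\) at \(z,z-k,z-l\), and let \(m=\max\{|\mathbf b|,|\mathbf c|\}\). If \(|\mathbf a|\le2m\), then \eqref{eq:step2} is clear. Otherwise \(|\mathbf a-\mathbf c|\ge|\mathbf a|/2\), while
\[
|(\mathbf a-\mathbf b)\wedge(\mathbf a-\mathbf c)|=|(\mathbf a-\mathbf b)\wedge(\mathbf b-\mathbf c)|\le2m|\mathbf a-\mathbf b|.
\]
Thus \(e^{-p_{k,l}(z)}\le4m/|\mathbf a|\), which gives \eqref{eq:step2}. Similarly, \eqref{eq:step1} follows from \(|(\mathbf a-\mathbf b)\wedge\mathbf a|\le|\mathbf a-\mathbf b||\mathbf b|\).
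\end{proof}

\section{Growth Estimates from Three Orientations}

In this section \(d=2\), and \(k,l,l'\) are pairwise non-parallel matched vectors. Constants may depend on \(f,g\) and these vectors. For \(X,T\ge1\), define the tube
\[
\Omega(X,T)=B_X+[-T,T]k.
\]
Its volume is comparable to \(TX^3\) when \(X\le T\). We measure growth by
\begin{gather*}
\alpha(X,T)=\frac1T\max_{\Omega(X,T)}u,\qquad
\beta(X,T)=\frac1T\max_{|z|\le X,\ |\zeta|\le T}u(z+\zeta k),\\
M(T)=1+\max_{B_T}u.
\end{gather*}
Write \(k=\pm cl\pm c'l'\) with \(c,c'>0\), and put
\[
r=2\max\{c/c',c'/c\},\qquad p^*_{k,l}(z)=\sup_{-r\le s\le r}p_{k,l}(z+sl).
\]
Let \(\Pi(X,T)\) be the sum of the means over \(\Omega(X,T)\) of the eight functions \(p^*_{\pm k,\pm l}\) and \(p^*_{\pm k,\pm l'}\).

The next lemma is where three orientations are needed. Steps along \(l\) and \(l'\) move backwards in the tube towards opposite sides, so \eqref{eq:step2} can be iterated without leaving the tube.

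\begin{lemma}[Growth in a tube]\label{lem:tube}
For \(1\le X\le T\),
\[
\alpha(X,T)\le C\bigl(X+X^{-1/2}\beta(CX,CT)+\Pi(CX,CT)\bigr).
\]
\end{lemma}
\begin{proof}
By symmetry it suffices to bound \(u\) on \(B_X+[0,T]k\). Change the signs of \(l,l'\) so that \(k=cl+c'l'\). Put \(\kappa=2/\min\{c,c'\}\) and
\[
\Sigma=[0,\kappa c]\,l\cup[0,\kappa c']\,l',\qquad v(z)=\max_{\xi\in\Sigma}u(z+\xi).
\]
Then \(v\ge u\) is continuous and plurisubharmonic. For \(-2\le s\le0\),
\begin{equation}\label{eq:back}
sl=(s/c)k+(|s|c'/c)l'\in(s/c)k+\Sigma.
\end{equation}

Suppose that \(v(z)=u(z+sl)\) with \(0\le s\le\kappa c\). Apply \eqref{eq:step2} at \(z+sl\), \(z+(s-1)l\), and so on, until the coefficient of \(l\) lies in \((-2,-1]\). The number of steps is bounded. By \eqref{eq:back}, the final point and all the points obtained by subtracting \(k\) lie in sets \(z-\tau k+\Sigma\) with
\[
\tau_0\le\tau\le\tau_1,\qquad \tau_0=\min\{1,1/c,1/c'\},\quad \tau_1=1+\kappa.
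\]
The other segment of \(\Sigma\) is treated in the same way. Hence
\begin{equation}\label{eq:rec}
v(z)\le\max_{\tau_0\le\tau\le\tau_1}v(z-\tau k)+P(z),\qquad P=C(1+p^*_{k,l}+p^*_{k,l'}).
\end{equation}

We turn this into a differential inequality. Use coordinates \(z=\zeta k+wl\), with \(\zeta=t+iy\). Choose \(X_1=CX\) so that \(|\zeta|,|w|\le X_1\) on \(B_{2X}\), and put \(T_1=T+X_1+\tau_1\). Fix \(|w|\le X_1\) and regard \(v\) as a function of \(\zeta\). On \(D_{8T_1}\) we have \(0\le v\le CT\beta\), where \(\beta=\beta(CX,CT)\). The Poisson--Jensen formula on \(D_{4T_1}\) gives
\[
v(\zeta)=\int\log|\zeta-\eta|\,d\mu(\eta)+H(\zeta).
\]
Here \(\mu\ge0\) has mass at most \(CT\beta\), and \(H\) is harmonic with second derivatives at most \(C\beta/T\) on \(D_{3T_1}\). The function \(v\) is absolutely continuous on almost every horizontal line, and \(\partial_tv\) is given almost everywhere by differentiation under the integral.

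Apply the elementary inequality \(\log|1-\theta|+\re\theta\le\min\{2|\theta|,|\theta|^2\}\) with \(\theta=\tau/(\zeta-\eta)\). For almost every \(\zeta\) in \(Q=[0,T_1]+i[-X_1,X_1]\) and all \(0\le\tau\le\tau_1\), it gives
\[
v(\zeta-\tau)\le v(\zeta)-\tau\,\partial_tv(\zeta)+E(\zeta),
\]
where
\[
E(\zeta)=C\int\min\{|\zeta-\eta|^{-1},|\zeta-\eta|^{-2}\}\,d\mu(\eta)+C\beta/T.
\]
Together with \eqref{eq:rec}, this yields \(\tau_0\,\partial_tv\le E+P\) almost everywhere in \(Q\). The kernel in \(E\) has integral at most \(C\log(2X)\) over any strip of width \(2X_1\). Therefore \(\int_QE\le CT\beta\log(2X)\).

By \eqref{eq:gauss}, \(v\le CX^2\) for \(-X_1\le t\le0\). So for almost every \(|y|\le X_1\),
\[
\max_{-X_1\le t\le T_1}v(t+iy)\le CX^2+C\int_0^{T_1}(E+P)\,dt.
\]
Average this over \(|y|\le X_1\) and \(|w|\le X_1\). It follows that the mean of \(u\) over any ball of radius \(X\) centred in \(B_X+[0,T]k\) is at most
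\[
CX^2+CT\beta\,\frac{\log(2X)}{X}+CT\bigl(1+\Pi(CX,CT)\bigr).
\]
The sub-mean inequality bounds \(u\) at the centre by the same quantity. Divide by \(T\) and use \(X\le T\).
\end{proof}

Periodicity controls the last term in Lemma \ref{lem:tube}. The following lemma applies equally after changes of sign, and with \(l'\) in place of \(l\).

\begin{lemma}\label{lem:prox}
Let \(1\le X\le T\).
\begin{itemize}
\item[(i)] If \(2l\) is not a period of \(R_k\), then the mean of \(p^*_{k,l}\) over \(\Omega(X,T)\) is at most \(CX^2+CM(CT)/(TX)\).
\item[(ii)] If \(R_l\) is doubly periodic and \(R_l\ne R_k\), then \(\int_{B_X+2jk}p^*_{k,l}\le CX^6\) for all \(j\in\Z\). Hence the mean of \(p^*_{k,l}\) over \(\Omega(X,T)\) is at most \(CX^2\).
\end{itemize}
\end{lemma}
\begin{proof}
The set \(\Omega'=\Omega(X,T)+D_{4r+5}\,l\) is covered by \(O(T/X)\) balls \(B_{CX}+2jk\).

(i) Since \(R_l\) has period \(2l\), we have \(R_k\ne R_l\), and Lemma \ref{lem:remez} applies. The triangle inequality gives
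\[
\min\{p_{k,l}(z),p_{k,l}(z+2l)\}\le\log2-\log\chi\bigl(R_k(z),R_k(z+2l)\bigr)
\]
almost everywhere. The right side and \(\lambda_l(R_k)\) have period \(2k\). Apply Lemma \ref{lem:mean} to \(\Delta_k\FF\), to its translate by \(2l\), and to their nonzero wedge product. With \eqref{eq:area}, this shows that both periodic functions have integral at most \(CTX^5\) over \(\Omega'\). It remains to prove
\begin{equation}\label{eq:degree}
\int_{\Omega'}\lambda_l(R_l)\le CX^2M(CT).
\end{equation}

In coordinates \(z=\zeta k+wl\), the set \(\Omega'\) is contained in
\[
|\re\zeta|\le T_1,\qquad |\im\zeta|\le X_1,\qquad |w|\le X_1,
\]
with \(X_1=CX\) and \(T_1=CT\). Let \(h=\log|\Delta_l\FF|\). Choose \(|\zeta_0|,|w_0|<1\), independently of \(X\) and \(T\), at which \(h\) is finite. For a suitable \(M_1=CM(CT)\), we have \(h(\zeta_0k+w_0l)\ge-M_1\), and \(h\le M_1\) when \(|\zeta|,|w|\le5T_1\).

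Let \(q(\zeta)\) be the mean of \(2M_1-h\) over \(|w-w_0|<4T_1\). Then \(q\) is nonnegative and superharmonic in \(D_{4T_1}\), and \(q(\zeta_0)\le3M_1\). For almost every \(\zeta\in D_{4T_1}\),
\[
\int_{|w|\le X_1}\lambda_l(R_l)\le\frac{CX}{T}\int_{|w|\le2T_1}\lambda_l(R_l)\le\frac{CX}{T^3}\int_{|w|\le3T_1}|h|\le\frac{CX}{T}\,q(\zeta).
\]
The first inequality uses that \(R_l\) has period two in \(w\). The second uses \eqref{eq:area} on the \(w\)-line and a cutoff function. The third uses \(|h|\le2M_1-h\). By Lemma \ref{lem:super}, the integral of \(q\) over \([-T_1,T_1]+i[-X_1,X_1]\) is at most \(CTXM_1\). This proves \eqref{eq:degree}.

(ii) Translation by \(2jk\) reduces the claim to the ball \(B_X\) and the pair \(R_k\), \(R_l(\cdot+2jk)\). If \(R_l\) has period \(2k\), this pair does not depend on \(j\), and the claim follows from \eqref{eq:area} and Lemmas \ref{lem:mean} and \ref{lem:remez}.

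Otherwise, no translate of \(R_l\) equals \(R_k\). Every real translate of \(R_l\) is \(R_l(\cdot+\tau)\) with \(\tau\) in a compact period parallelogram. The entire functions
\[
\Delta_l\FF(\cdot+\tau),\qquad \Delta_k\FF\wedge\Delta_l\FF(\cdot+\tau)
\]
are nonzero and depend continuously on \(\tau\). They therefore satisfy the hypotheses of Lemma \ref{lem:mean} with a common \(C_0\), and the same lemmas give a bound independent of \(j\).
\end{proof}

We say that \(k\) and \(l\) are \emph{linked} if one of \(R_k,R_{-k}\) equals one of \(R_l,R_{-l}\). In that case \(R_k\) and \(R_l\) are real translates of each other.

\begin{proposition}\label{prop:one}
Suppose that \(R_l\) and \(R_{l'}\) are doubly periodic, and that \(k\) is linked to neither \(l\) nor \(l'\). Then \(k\) is slow.
\end{proposition}
\begin{proof}
Lemmas \ref{lem:tube} and \ref{lem:prox}(ii) give a constant \(C_0\ge1\) with
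\begin{equation}\label{eq:alpha}
\alpha(X,T)\le C_0X^2+C_0X^{-1/2}\beta(C_0X,C_0T),\qquad X,T\ge1.
\end{equation}
The range \(X>T\) is included because there \(\alpha(X,T)\le CX^2\) by \eqref{eq:gauss}. For \(X\le T\), \eqref{eq:gauss} gives \(\beta(C_0X,C_0T)\le CT\). Since \(\alpha\) increases with \(X\), we may replace \(X\) by \(\max\{X,T^{2/5}\}\). This yields
\begin{equation}\label{eq:eta}
\alpha(X,T)\le BX^2+\eta T^{4/5}
\end{equation}
for some \(B\ge2C_0\) and \(\eta>0\).

Suppose that \eqref{eq:eta} holds for all \(X\ge X_0\) and \(T\ge1\). Apply Lemma \ref{lem:PL} on the lines \(z+\C k\) with \(|z|\le X\). It gives \(\beta(X,T)\le C(BX^2+\eta T^{4/5})\) in the same range. By \eqref{eq:alpha},
\[
\alpha(X,T)\le C_0X^2+C_1X_0^{-1/2}\bigl(BX^2+\eta T^{4/5}\bigr),
\]
where \(C_1\ge1\) is independent of \(B,\eta,X_0\). Take \(X_0=4C_1^2\). Then \eqref{eq:eta} holds for \(X\ge X_0\) with \(\eta/2\) in place of \(\eta\). Iteration gives \(\alpha(X_0,T)\le BX_0^2\) for all \(T\ge1\).
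\end{proof}

\begin{proposition}\label{prop:two}
If neither \(R_k\) nor \(R_l\) is doubly periodic, then \(M(T)=O(T)\). In particular, \(k,l,l'\) are slow.
\end{proposition}
\begin{proof}
Suppose that
\begin{equation}\label{eq:induct}
M(T)\le T\omega(T)\quad(T\ge1),\qquad \omega(T)=AT^\epsilon,
\end{equation}
with \(A\ge1\) and \(0<\epsilon\le1\). All constants below are independent of \(A\) and \(\epsilon\).

Neither \(2l\) nor \(2l'\) is a period of \(R_{\pm k}\). Lemmas \ref{lem:tube} and \ref{lem:prox}(i), together with \eqref{eq:gauss} when \(X>T\), give
\[
\alpha(X,T)\le C\bigl(X^2+X^{-1/2}\omega(T)\bigr).
\]
The choice \(X=\omega(T)^{2/5}\) yields \(\alpha(1,T)\le C\omega(T)^{4/5}\). By Lemma \ref{lem:PL},
\[
u(z+\zeta k)\le C(1+|\zeta|)\,\omega(1+|\zeta|)^{4/5},\qquad |z|\le1,\ \zeta\in\C.
\]
Exchanging the roles of \(k\) and \(l\) gives the same bound along \(l\). Thus \eqref{eq:hypb} holds in the basis \(k/|k|,l/|l|\). This change of basis affects only constants.

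Next let \(0<|x|\le\rho\) with \(\rho\ge1\). Consider \(u(iy+\zeta x/|x|)\) on the right half-disc of radius \(2(\rho+|y|)\). It vanishes on the diameter. The arc has harmonic measure at most \(C\rho/(\rho+|y|)\) at \(\zeta=|x|\). So \eqref{eq:induct} gives
\[
u(x+iy)\le C\rho\,\omega(\rho)(1+|y|/\rho)^\epsilon,
\]
and \eqref{eq:hypa} holds for every \(\sigma\ge\epsilon\).

By \eqref{eq:gauss}, we may start with \(\epsilon=1\), and in this case \eqref{eq:hypa} holds even with \(\sigma=0\). Lemma \ref{lem:axes} then gives \eqref{eq:induct} with an exponent \(\epsilon_1<1\). From now on apply that lemma with the fixed value \(\sigma=\epsilon_1\). It replaces \((A,\epsilon)\) in \eqref{eq:induct} by
\[
\bigl(CA^{1-\delta},\,(1-\delta)\epsilon\bigr),
\]
with fixed \(C\ge1\) and \(\delta\in(0,1)\). Under iteration the first entry stays bounded and the second tends to zero. Hence \(M(T)\le CT\).
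\end{proof}

\section{Directional Morlet Measurements}

We first combine the estimates above. In the next two lemmas, \(k_1,\dots,k_n\in\R^2\) are pairwise non-parallel matched vectors and \(n\ge3\).

\begin{lemma}\label{lem:noslow}
If no \(k_j\) is slow, then two of the vectors are linked, and \(R_{k_1}\) has the periods \(2k_1,\dots,2k_n\).
\end{lemma}
\begin{proof}
Take any three of the vectors. By Proposition \ref{prop:two}, at least two of their quotients are doubly periodic. By Proposition \ref{prop:one}, the third vector is linked to one of these two, so its quotient is doubly periodic as well. Proposition \ref{prop:one} now shows that each of the three vectors is linked to another. Hence the three quotients are translates of one another and have the same periods. Lemma \ref{lem:period} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:oneslow}
If some \(k_j\) is slow, then \(R\) has the periods \(2k_1,\dots,2k_n\).
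\end{lemma}
\begin{proof}
Call the slow vector \(l\), and let \(k\) denote any of the others. By Lemma \ref{lem:slow}, \(\partial_lR=0\) and \(R_l=R\). We may assume that \(R\) is not constant. Then the same lemma shows that \(k\) is not slow. Consequently, with \(E=B_{2+|k|}\),
\begin{equation}\label{eq:unbounded}
\sup_{j\in\Z}\int_{E+jk}(q_k+q_{-k})=\infty.
\end{equation}
Indeed, otherwise \eqref{eq:step1} would give \(\int_{E+jk}u\le C(1+|j|)\), and \(k\) would be slow by the sub-mean inequality.

\emph{Step 1: \(\partial_lR_k=0\).} Otherwise there is a real multiple \(\tilde l\) of \(l\) such that \(2\tilde l\) is not a period of \(R_k\). Apply Lemma \ref{lem:remez} to \(R_{\pm k}\), \(R\) and \(\tilde l\). Since \(R\) is constant along \(\tilde l\), the integrand on the right is at most
\[
\log2-\log\chi\bigl(R_{\pm k}(z),R_{\pm k}(z+2\tilde l)\bigr)+\lambda_{\tilde l}(R_{\pm k}).
\]
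This function is locally integrable and has period \(2k\), which contradicts \eqref{eq:unbounded}.

\emph{Step 2: \(R\) is doubly periodic.} Suppose not. Then \(k\) is not a period of \(R\). The definition of \(R_k\) gives
\[
\bigl(R_k(z)-R(z)\bigr)F(z)=\bigl(R_k(z)-R(z-k)\bigr)F(z-k).
\]
Neither bracket vanishes identically, since then both would and \(R\) would have period \(k\). By Step 1 both are constant along \(l\). Hence \(\partial_lF/F\) has period \(k\). As \(n\ge3\), it has a lattice \(\Lambda\subset\R^2\) of periods.

Fix \(|z|<1\) with \(F(z)\ne0\), and let \(H(\zeta)=F(z+\zeta l)\). This function is of exponential type and tends to zero at both ends of the imaginary axis. It is therefore not an exponential, so it has a zero \(\zeta_0\). By Hurwitz's theorem, \(F(z+\tau+\zeta l)\) has a zero with \(|\zeta-\zeta_0|<1\) for all small \(\tau\).

The real numbers \(t\) for which \(tl\) lies within a given distance of \(\Lambda\) form a set with bounded gaps, by recurrence on the torus \(\R^2/\Lambda\). If the distance is small, the periodicity of \(\partial_lF/F\) shows that \(H'/H\) has a pole within distance one of \(\zeta_0+t\) for each such \(t\). These zeros of \(H\) violate the Blaschke condition in the right half-plane, contrary to \eqref{eq:type}.

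\emph{Step 3.} Since \(R_l=R\), we have \(q_{\pm k}=p_{\pm k,l}\) almost everywhere. If \(R\) differed from both \(R_k\) and \(R_{-k}\), Lemma \ref{lem:prox}(ii) would contradict \eqref{eq:unbounded}. So \(R\) equals one of them and has period \(2k\).
\end{proof}

For the counterexamples we use the following fact. Let \(Q\) be a real quadratic form with \(0<Q(x)<|x|^2/2\) for \(x\ne0\), and let \(c\in\C^2\). Then
\begin{equation}\label{eq:range}
e^{Q(z)+c\cdot z}=\mathcal Gh(z)\quad\text{for a Schwartz function }h.
\end{equation}
Indeed, the Fourier transform of \(e^{-Q(y)+ic\cdot y}\), divided by that of \(e^{-|y|^2/2}\), is still a decaying Gaussian. Also, by injectivity of Gaussian convolution, \(h\) is real whenever \(\mathcal Gh\) is real on \(i\R^2\).

We can now prove the main theorems.

\begin{theorem}[Real images]\label{thm:real}
Let \(a>0\), and let \(k_1,\dots,k_n\in\R^2\setminus\{0\}\) be pairwise non-parallel. The following are equivalent:
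\begin{itemize}
\item[(i)] \(n\ge3\);
\item[(ii)] whenever real-valued \(f,g\in L^2(\R^2)\) satisfy
\[
|\W_{k_j}f(b,a)|=|\W_{k_j}g(b,a)|,\qquad b\in\R^2,\quad j=1,\dots,n,
\]
we have \(f=\pm g\).
\end{itemize}
\end{theorem}
\begin{proof}
(i)\(\Longrightarrow\)(ii) By Lemma \ref{lem:rep} we may assume that \(f\) and \(g\) are nonzero. All \(k_j\) are matched by Lemma \ref{lem:period}. If some \(k_j\) is slow, Lemmas \ref{lem:period} and \ref{lem:slow} give \(R^2=R_{k_j}R_{-k_j}=1\), so \(g=\pm f\).

Otherwise, Lemma \ref{lem:noslow} provides non-parallel matched vectors \(k,l\) with \(R_k=R_l=:S\). By Lemma \ref{lem:period}, \(S(z-k)=S(z-l)=1/S(z)\). The identity \(\Delta_l\Delta_kG=\Delta_k\Delta_lG\) therefore reads
\[
S(z)\Delta_kF(z)-\frac{\Delta_kF(z-l)}{S(z)}=S(z)\Delta_lF(z)-\frac{\Delta_lF(z-k)}{S(z)}.
\]
This simplifies to
\[
\bigl(S(z)-S(z)^{-1}\bigr)\bigl(F(z-l)-F(z-k)\bigr)=0.
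\]
The second factor is a translate of \(\Delta_{k-l}F\), which is not identically zero. Hence \(S=\pm1\) and \(g=\pm f\).

(ii)\(\Longrightarrow\)(i) It suffices to give a counterexample for \(n=2\). For small \(\eta>0\), put \(\gamma(\zeta)=e^{\eta\zeta^2}\) and
\[
\varphi_0(\zeta)=\gamma(\zeta+\tfrac12)+\gamma(\zeta-\tfrac12),\qquad
\varphi_1(\zeta)=ie^{i\pi\zeta}\bigl(\gamma(\zeta+\tfrac12)-\gamma(\zeta-\tfrac12)\bigr).
\]
Both functions are real on \(i\R\), and
\[
\varphi_1(\zeta)-\varphi_1(\zeta-1)=ie^{i\pi\zeta}\bigl(\varphi_0(\zeta)-\varphi_0(\zeta-1)\bigr).
\]
For \(z=\zeta_1k_1+\zeta_2k_2\), let \(\Phi_m(z)=\varphi_m(\zeta_1)\varphi_m(\zeta_2)\), \(m=0,1\). Then \(\Delta_{k_j}\Phi_1/\Delta_{k_j}\Phi_0\) is purely imaginary almost everywhere on \(i\R^2\). Hence
\[
|\Delta_{k_j}(\Phi_0+\Phi_1)|=|\Delta_{k_j}(\Phi_0-\Phi_1)|\quad\text{on }i\R^2,\qquad j=1,2.
\]
By \eqref{eq:range}, \(\Phi_0+\Phi_1=\mathcal Gf\) and \(\Phi_0-\Phi_1=\mathcal Gg\) for real Schwartz functions \(f\ne\pm g\). By \eqref{eq:rep}, their magnitudes agree for \(-k_1,-k_2\). Since they are real, the magnitudes also agree for \(k_1,k_2\).
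\end{proof}

\begin{theorem}[Complex images]\label{thm:complex}
Let \(a>0\), and let \(k_1,\dots,k_n\in\R^2\setminus\{0\}\) be pairwise non-parallel. The following are equivalent:
\begin{itemize}
\item[(i)] the group \(\Gamma=\Z k_1+\dots+\Z k_n\) is dense in \(\R^2\);
\item[(ii)] whenever \(f,g\in L^2(\R^2)\) satisfy
\[
|\W_kf(b,a)|=|\W_kg(b,a)|,\qquad b\in\R^2,\quad k\in\{\pm k_1,\dots,\pm k_n\},
\]
we have \(f\sim g\).
\end{itemize}
\end{theorem}
\begin{proof}
(i)\(\Longrightarrow\)(ii) Again we may assume that \(f\) and \(g\) are nonzero. Density forces \(n\ge3\). By Lemmas \ref{lem:noslow} and \ref{lem:oneslow}, one of \(R_{k_1}\) and \(R\) is invariant under \(2\Gamma\). By continuity this function is invariant under \(\R^2\). Being meromorphic, it is a constant \(c\). Thus \(g=cf\), and equality of the magnitudes gives \(|c|=1\).

(ii)\(\Longrightarrow\)(i) We adapt the Gabor counterexamples of Alaifari and Wellershoff \cite{AW}. If \(\Gamma\) is not dense, there is \(\theta\in\R^2\setminus\{0\}\) with \(\theta\cdot k_j\in2\pi\Z\) for all \(j\). By \eqref{eq:range}, there are Schwartz functions \(f\not\sim g\) with
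\[
\mathcal Gf(z)=(1+ie^{i\theta\cdot z})e^{z\cdot z/4},\qquad \mathcal Gg(z)=(1-ie^{i\theta\cdot z})e^{z\cdot z/4}.
\]
The factors \(1\pm ie^{i\theta\cdot z}\) commute with every \(\Delta_{\pm k_j}\) and have equal moduli on \(i\R^2\). So all the magnitudes agree, by \eqref{eq:rep}.
\end{proof}

\begin{corollary}[Equally spaced orientations]\label{cor:equi}
Let \(a,t_0>0\) and \(k_j=t_0(\cos(\pi j/n),\sin(\pi j/n))\).
\begin{itemize}
\item[(i)] The functions \(|\W_{k_j}f(\cdot,a)|\), \(1\le j\le n\), determine every real \(f\in L^2(\R^2)\) up to sign if and only if \(n\ge3\).
\item[(ii)] The functions \(|\W_{k_j}f(\cdot,a)|\), \(1\le j\le2n\), determine every \(f\in L^2(\R^2)\) up to a global phase if and only if \(n\ge4\).
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is a case of Theorem \ref{thm:real}. For \(n\le3\) the group \(\Gamma\) is discrete. For \(n\ge4\), the number \(2\cos(\pi/n)\) is an algebraic integer in \((1,2)\), so it is irrational. Since \(k_{j-1}+k_{j+1}=2\cos(\pi/n)k_j\), the closure of \(\Gamma\) contains every line \(\R k_j\) and equals \(\R^2\). Apply Theorem \ref{thm:complex}.
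\end{proof}

\begin{corollary}[Higher dimensions]\label{cor:dim}
Let \(d\ge2\) and \(a>0\), and let \(k_1,k_2,k_3\) be pairwise non-parallel vectors in a two-dimensional subspace of \(\R^d\). Then the three functions \(|\W_{k_j}f(\cdot,a)|\) determine every real \(f\in L^2(\R^d)\) up to sign. Two non-parallel wave vectors never have this property.
\end{corollary}
\begin{proof}
After a rotation, the subspace is \(\R^2\times\{0\}\). For \(b''\in\R^{d-2}\), put
\[
f_{b''}(\xi')=\int f(\xi',\xi'')e^{-|\xi''-b''|^2/2}\,d\xi''.
\]
Then \(f_{b''}\in L^2(\R^2)\) and \(\W_{k_j}f(b',b'')=\W_{k_j}f_{b''}(b')\). If \(f\) and \(g\) have the same magnitudes, Theorem \ref{thm:real} gives \(f_{b''}=\pm g_{b''}\) for each \(b''\). Hence \(F^2=G^2\) on \(i\R^d\), and \(F=\pm G\) by analyticity. For two vectors, multiply the planar counterexample by a Gaussian in \(\xi''\).
\end{proof}

\begin{remark}
The functions \(|\W_kf(\cdot,a)|^2\) are real analytic. In the uniqueness statements above, it therefore suffices to know them on a nonempty open set of positions.
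\end{remark}

\begin{remark}
Section 3 already gives a comparison with \cite{LNWZ} on the line. Suppose that \(f,g\in L^2(\R)\) have spectrum in \([-B,B]\), for the Fourier kernel \(e^{-2\pi i\xi t}\). Then every \(k\ne0\) is slow, and \(|\W_kf(\cdot,a)|^2\) is determined by its samples on \((4B)^{-1}\Z\). By Lemma \ref{lem:slow}, the companion wavelet in \cite{LNWZ} can thus be replaced by the reflected Morlet wavelet \(\psi_{-k}\), with the same samples. For real bandlimited signals, Lemma \ref{lem:period} shows that one scale of \(\psi_k\) suffices. The results of \cite{ABW1}, which cover more general wavelets, use infinitely many scales for such signals.
\end{remark}

\section{Conclusion}

One scale of the isotropic Morlet transform determines every square-integrable image, up to the unavoidable constant factor, once the orientations are suitably chosen. For real images, any three distinct orientations suffice and two do not. For complex images measured in opposite pairs of directions, the only obstruction is that the wave vectors fail to generate a dense group. Among equally spaced families of this kind, this leaves exactly the crystallographic cases of two, four and six directions. These are uniqueness results and give no stability estimate. They also do not cover elongated Gaussian envelopes, or complex images measured in a set of directions that is not symmetric.

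\end{document}
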